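\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\He}{\mathrm{H}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[A P\'olya theorem for controlled jump processes]{A P\'olya theorem for controlled jump processes with finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

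\begin{abstract}
We consider a process in $\R^n$ whose volatility, jump measure and drift are chosen adaptively from a fixed action set. The actions have bounded means and covariances and satisfy uniform tail and nondegeneracy conditions. Any finite set of genuinely $n$-dimensional L\'evy processes with finite variance qualifies. Let $k$ be the dimension of the linear span of the mean--covariance pairs, so that $k$ is at most the number of actions. We prove that every policy is transient when $n\ge k+2$, and that this bound is optimal for every $k$. When $n=k+1$ we determine whether a recurrent policy exists, provided that the origin is not on the relative boundary of the closed convex hull of the drifts. The sharp threshold was previously known for finitely many centred step laws, by work of Peres, Popov and Sousi and of Eldan, Nazarov and Peres. Our proof starts from a common complex zero of a system of quadrics. Related topological arguments give two results for finitely many actions with infinite variance.
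\end{abstract}

\keywords{Control martingale problem, transience, self-interacting random walk, Lyapunov function, transversality condition}

\maketitle

\section{Introduction}

Hern\'andez-Hern\'andez, Jacka and Mijatovi\'c \cite{HJM} study a control problem in which an action is a whole L\'evy triplet $a=(\sigma_a,\nu_a,\mu_a)$ with finite second moments, taken from a general set $A$. While $a$ is in use, the state $X\in\R^n$ evolves according to
\begin{equation}\label{eq:L}
L^ag(x):=\mu_a^T\nabla g(x)+\tfrac12\Tr\big(\sigma_a^T\He g(x)\sigma_a\big)+\int\big(g(x+y)-g(x)-y^T\nabla g(x)\big)\nu_a(\mathrm dy).
\end{equation}
A policy $\alpha$ is charged
\begin{equation}\label{eq:J}
J(X,\alpha):=\E\int_0^\infty e^{-\int_0^tq(X_s,\alpha_s)\dd s}f(X_t,\alpha_t)\dd t,\qquad f,q\ge0 .
\end{equation}
The verification theorems of \cite{HJM} depend on the long-time behaviour of \emph{all} policies, through the finiteness of $J$ and a transversality condition. If the discount rate $q$ vanishes, this behaviour matters even for bounded, compactly supported $f$. The question is then whether some policy can keep bringing $X$ back to a bounded set.

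For a single action the answer is the theorem of P\'olya and of Chung and Fuchs \cite{CF}: recurrence is possible exactly in dimensions $n\le2$. With enough actions, it is possible in every dimension, even without drift \cite{GMMW,PPS}. We determine how much control is needed. Under the second-moment assumption of \cite{HJM}, each further action raises the largest dimension in which recurrence is possible by exactly one.

The closest earlier work concerns random walks that choose adaptively among $k$ \emph{centred}, genuinely $n$-dimensional step laws. It originates in a question of Benjamini, Kozma and Schapira \cite{BKS}. Assuming a moment of order greater than two, Peres, Popov and Sousi \cite{PPS} proved transience whenever the covariance matrices have trace greater than twice their largest eigenvalue in some common basis. They also built a recurrent walk with $k=n$. Eldan, Nazarov and Peres \cite{ENP} showed, by a perturbation argument for eigenvalues, that such a basis exists if $n>k$ and $n\ge3$.

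These results apply to actions with drift only after the drift directions have been projected out. That can cost $k-1$ dimensions, and so yields transience only for $n\ge2k$ (when $k\ge2$). The loss reflects a real difficulty. The controller might use the drifts to confine some coordinates and the covariances to confine others. We show that the two mechanisms draw on a single budget. The results are as follows.

\begin{itemize}
\item[i)] \emph{Transience.} Suppose that $A$, finite or not, satisfies the boundedness and nondegeneracy conditions \textbf{(A1)}--\textbf{(A2)} below, and that its mean--covariance pairs span a space of dimension $k$. If $n\ge k+2$, then every policy is transient, with occupation times bounded uniformly over policies (Theorem \ref{T:trans}). In every dimension $n\le k+1$, some set of at most $k$ actions admits a recurrent policy.
\item[ii)] \emph{A criterion.} Under the same conditions, let $n>k$ and suppose that the origin is not on the relative boundary of the closed convex hull of the drifts. A recurrent policy exists if and only if this hull contains the origin and has codimension at most two (Corollary \ref{C:crit}). The covariances play no further role. This fails for $n=k$.
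\item[iii)] \emph{Infinite variance.} If $A$ consists of $k\le n$ genuinely $n$-dimensional L\'evy processes, with no moment assumption, then every policy is null (Theorem \ref{T:null}). If they are symmetric stable with indices in $(0,2)$ and $k<n$, then every policy is transient (Theorem \ref{T:stable}).
\end{itemize}

The method differs from that of \cite{ENP}. Suppose first that there are no drifts. Fewer than $n$ quadratic forms have a common zero $\zeta\in\C^n\setminus\{0\}$. Under every policy, $\zeta^TX$ is then a planar martingale with isotropic covariance, which in the continuous case is a conformal martingale in the sense of \cite{GS}. It is at best marginally recurrent, and noise in a third direction makes $X$ transient. With drifts, $\zeta^TX$ need not be isotropic. However, $\zeta$ can be chosen so that the accumulated anisotropy is a linear function of the accumulated drift. We cancel it by averaging $\log|\zeta^TX|$ against a Gaussian law with the opposite anisotropy. The passage from the resulting function to transience follows the usual Lyapunov method \cite{MPW,PPS}.

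Sections \ref{S:not} and \ref{S:set} fix the notation and the model. Section \ref{S:first} contains the projection and the Lyapunov function, and Section \ref{S:main} the main theorems. Section \ref{S:ext} treats infinite variance and lists the cases left undecided. Section \ref{S:app} gives applications. All proofs are in the appendices.

\section{Notation}\label{S:not}

Vectors are columns and $^T$ denotes transposition, without conjugation. The Hessian of $g$ is $\He g$. A subscript, as in $\nabla_v$ or $\He_v$, restricts differentiation to a group of variables. The spaces $C_c^2$ and $C_b^2$ consist of the $C^2$ functions on $\R^n$ that have compact support, or that are bounded together with their first two derivatives. The space $C_0$ consists of the continuous functions vanishing at infinity. Positive constants $c,C$ may change from line to line and never depend on the action.

Traceless symmetric $2\times2$ matrices carry the inner product $\langle Q,Q'\rangle:=\frac12\Tr(QQ')$. With the corresponding norm, the eigenvalues of $Q$ are $\pm|Q|$.

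A L\'evy process started at $0$, or the corresponding action, is \emph{genuinely $n$-dimensional} if it does not stay in a proper linear subspace of $\R^n$.

\section{Stochastic control setting}\label{S:set}

\subsection{Actions}
An action $a$ has mean $\mu_a$ and covariance
\[
M_a:=\sigma_a\sigma_a^T+\int yy^T\nu_a(\mathrm dy).
\]
For a nonempty action set $A$, let $K$ be the closed convex hull of $\{\mu_a:a\in A\}$, and put
\[
D:=\spn\{\mu_a:a\in A\},\qquad m:=n-\dim D,\qquad \bar\nu(r):=\sup_{a\in A}\nu_a(|y|>r).
\]
The \emph{rank} of $A$ is the dimension of
\[
\mathcal S:=\spn\{(\mu_a,M_a):a\in A\}.
\]
We use two assumptions.
\begin{itemize}
\item[\textbf{(A1)}] $\sup_{a\in A}(|\mu_a|+\Tr M_a)<\infty$ and $\int_1^\infty r\bar\nu(r)\dd r<\infty$.
\item[\textbf{(A2)}] There is $c>0$ with $\theta^TM_a\theta\ge c|\theta|^2$ for all $a\in A$ and $\theta\in D^\perp$.
\end{itemize}

\begin{remarks}
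i) A set of $k$ genuinely $n$-dimensional actions with finite variance satisfies \textbf{(A1)}--\textbf{(A2)} and has rank at most $k$.

ii) The rank is also at most $k$ if $L^a$ depends affinely on $k-1$ real control parameters. These may enter the drift, the diffusion matrix and the jump measure simultaneously.

iii) The tail condition in \textbf{(A1)} holds if $\sup_a\int_{|y|>1}|y|^p\nu_a(\mathrm dy)<\infty$ for some $p>2$.
\end{remarks}

\subsection{Admissible pairs}
An \emph{admissible pair} $(X,\alpha)$ started at $x$ is defined on some filtered probability space satisfying the usual conditions. It consists of a c\`adl\`ag adapted process $X$ with $X_0=x$ and a progressively measurable $A$-valued process $\alpha$, such that
\begin{equation}\label{eq:mp}
g(X_t)-\int_0^tL^{\alpha_s}g(X_s)\dd s
\end{equation}
is a local martingale for each $g\in C_c^2$. This class contains the admissible pairs of \cite{HJM}. Under \textbf{(A1)},
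\begin{equation}\label{eq:bdd}
\sup_{a\in A}\|L^ag\|_\infty\le C\|g\|_{C_b^2}.
\end{equation}
A cut-off and dominated convergence then show that \eqref{eq:mp} is a true martingale for each $g\in C_b^2$.

\begin{definition}
The set $A$ is \emph{transient} if $|X_t|\to\infty$ a.s.\ for every admissible pair and, for every ball $B$,
\[
\sup\E\int_0^\infty1_B(X_t)\dd t<\infty,
\]
the supremum being over all starting points and admissible pairs. A pair is \emph{recurrent} if $\int_0^\infty1_B(X_t)\dd t=\infty$ a.s.\ for some ball $B$. It is \emph{null} if $T^{-1}\int_0^T\PP(X_t\in B)\dd t\to0$ as $T\to\infty$ for every ball $B$.
\end{definition}

\section{First results: a planar projection and a Lyapunov function}\label{S:first}

\begin{lemma}[\textbf{Planar projection}]\label{L:proj}
Let $A$ satisfy \textup{\textbf{(A1)}--\textbf{(A2)}} and have rank $k<n$, and let $0\in K$. Then there are linearly independent $\theta_1,\theta_2\in D^\perp$, a linear map $Q$ from $D$ to the traceless symmetric $2\times2$ matrices, and numbers $\gamma_a$ such that
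\begin{equation}\label{eq:proj}
\big(\theta_i^TM_a\theta_j\big)_{i,j\le2}=\gamma_aI-Q(\mu_a),\qquad a\in A .
\end{equation}
\end{lemma}

Extend $\theta_1,\theta_2$ to a basis $\theta_1,\dots,\theta_m$ of $D^\perp$. Give $x\in\R^n$ the coordinates $(v,z)$, where $v:=(\theta_i^Tx)_{i\le m}$ and $z$ is the orthogonal projection of $x$ onto $D$. Write $v=(w,w')\in\R^2\times\R^{m-2}$. In these coordinates \textbf{(A1)} still holds, the drift is $(0,\mu_a)$, and the covariance of $v$ is $C_a:=(\theta_i^TM_a\theta_j)_{i,j\le m}$. By \textbf{(A2)} and \eqref{eq:proj}, there is $c_0>0$ such that
\begin{equation}\label{eq:ell}
C_a\ge c_0I,\qquad \gamma_a-|Q(\mu_a)|\ge c_0,\qquad a\in A .
\end{equation}
Under the dilations $(v,z)\mapsto(\lambda v,\lambda^2z)$ with $\lambda\to\infty$, the leading part of $L^a$ and the natural gauge are
\[
\LL^a:=\mu_a^T\nabla_z+\tfrac12\Tr(C_a\He_v),\qquad \rho(v,z):=(|v|^4+|z|^2)^{1/4}.
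\]

\begin{proposition}[\textbf{A common strict subsolution}]\label{P:sub}
In the setting of Lemma \ref{L:proj}, suppose that $m\ge3$. Then there are $U\in C^\infty(\R^n\setminus\{0\})$ and $c_1>0$ such that
\[
U(\lambda v,\lambda^2z)=U(v,z)+\log\lambda\quad(\lambda>0),\qquad \LL^aU\ge c_1\rho^{-2}\quad(a\in A).
\]
\end{proposition}

We shall use the following form of the Lyapunov criterion.

\begin{lemma}\label{L:lyap}
Assume \eqref{eq:bdd}. If there are $\phi\in C_b^2$, a ball $B$ and $c>0$ such that $L^a\phi\le-c1_B$ for all $a\in A$, then $A$ is transient.
\end{lemma}

\section{Transience and recurrence theorems}\label{S:main}

The next theorem is our main result.

\begin{theorem}[\textbf{Transience}]\label{T:trans}
Let $A$ satisfy \textup{\textbf{(A1)}--\textbf{(A2)}} and have rank $k$. Then $A$ is transient in each of the following cases:
\begin{itemize}
\item[i)] $0\notin K$;
\item[ii)] $n\ge k+1$ and $m\ge3$;
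\item[iii)] $n\ge k+2$.
\end{itemize}
\end{theorem}

In the opposite direction, drifts can confine the coordinates that they span, and two further coordinates can be left to themselves.

\begin{theorem}[\textbf{Recurrence}]\label{T:rec}
Let $A$ satisfy \textup{\textbf{(A1)}--\textbf{(A2)}}. If $0$ lies in the relative interior of $K$ and $m\le2$, then there is a recurrent admissible pair from every starting point. If $m=0$, it can be chosen so that the laws of $X_t$, $t\ge0$, are tight.
\end{theorem}

Together, the two theorems give a criterion.

\begin{corollary}[\textbf{P\'olya criterion}]\label{C:crit}
Let $A$ satisfy \textup{\textbf{(A1)}--\textbf{(A2)}} and have rank less than $n$. Suppose that $0$ is not on the relative boundary of $K$. If $0\in K$ and $m\le2$, then a recurrent admissible pair exists. Otherwise $A$ is transient.
\end{corollary}

\begin{remarks}\label{R:sharp}
i) \emph{The bound $k+2$ is optimal.} For $0\le j\le n$, let $A_j$ consist of the $j+1$ standard Brownian motions in $\R^n$ with drifts $e_1,\dots,e_j$ and $-(e_1+\dots+e_j)$. If $n\le k+1$ and $j=\max\{n-2,0\}$, then $A_j$ has at most $k$ elements and Theorem \ref{T:rec} applies.

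ii) \emph{The rank condition in Corollary \ref{C:crit} is optimal.} For every $n\ge3$, \cite[Theorem 1.5]{PPS} gives $n$ centred, genuinely $n$-dimensional nearest-neighbour laws on $\mathbb Z^n$ and a rule that makes the walk recurrent. There $K=\{0\}$ and $m=n$.

iii) For finitely many centred step laws, case ii) of Theorem \ref{T:trans} recovers \cite[Corollary 3]{ENP}. Even in the centred case it goes further. A convex set of covariances of small rank may have infinitely many extreme points, whereas the bound in \cite{ENP} counts matrices.
\end{remarks}

\section{Infinite variance and remaining cases}\label{S:ext}

\subsection{Arbitrary L\'evy actions}
In this subsection $A$ is finite and the $\nu_a$ are arbitrary L\'evy measures. The term $y^T\nabla g$ in \eqref{eq:L} is replaced by $y^T\nabla g\,1_{\{|y|\le1\}}$. The bound \eqref{eq:bdd} still holds, and admissible pairs are defined as before.

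\begin{theorem}\label{T:null}
If $A$ consists of $k\le n$ genuinely $n$-dimensional L\'evy processes, then every admissible pair is null.
\end{theorem}

Thus $n+1$ actions are needed to stabilise a process in $\R^n$, however heavy the tails. By Theorem \ref{T:rec}, the set $A_n$ shows that $n+1$ suffice.

\begin{theorem}\label{T:stable}
Let $A$ consist of $k<n$ genuinely $n$-dimensional symmetric stable processes, with arbitrary spectral measures and indices in $(0,2)$. Then $A$ is transient.
\end{theorem}

\subsection{Cases not decided here}
Under \textbf{(A1)}--\textbf{(A2)} with rank $k<n$, one configuration is not covered by Theorems \ref{T:trans} and \ref{T:rec}: $n=k+1$, $m=2$, and $0$ on the relative boundary of $K$. We do not settle it. We also give no general criterion for $n\le k$. For infinite variance we claim transience only in the setting of Theorem \ref{T:stable}.

\section{Applications}\label{S:app}

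\subsection{Example 1: control without discounting}
A nonnegative function $\phi$ satisfies the transversality condition of \cite{HJM} if every admissible pair of finite cost has
\begin{equation}\label{eq:TC}
\liminf_{t\to\infty}\E\Big[e^{-\int_0^tq(X_s,\alpha_s)\dd s}\phi(X_t)\Big]=0 .
\end{equation}

\begin{corollary}\label{C:control}
Let $A$ consist of at most $k$ genuinely $n$-dimensional actions with finite variance, and let $q\ge0$ be any measurable discount rate, possibly zero.
\begin{itemize}
\item[i)] If $n\ge k$, then \eqref{eq:TC} holds for all admissible pairs and all nonnegative $\phi\in C_0$.
\item[ii)] If $n\ge k+2$ and $0\le f(x,a)\le C1_B(x)$ for a ball $B$, then the cost \eqref{eq:J} is bounded uniformly over starting points and admissible pairs.
\end{itemize}
In every smaller dimension, the corresponding statement fails for $q\equiv0$ and some such $A$.
\end{corollary}

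\subsection{Example 2: self-interacting walks with biased steps}
Let $\lambda_1,\dots,\lambda_k$ be probability laws on $\R^n$ with finite second moments, none carried by a proper linear subspace. Let $(S_j)$ and $(I_j)$ be adapted to a filtration $(\mathcal F_j)$, with $S_0=0$. Suppose that, given $\mathcal F_j$, the step $S_{j+1}-S_j$ has law $\lambda_{I_j}$.

\begin{corollary}\label{C:walk}
If $n\ge k+2$, then $|S_j|\to\infty$ a.s. The same holds if $n=k+1$ and the span of the means of the $\lambda_i$ has dimension different from $k-1$.
\end{corollary}

\subsection{Example 3: two tasks that cannot be combined}
For $k\ge3$, take the $k$ laws on $\mathbb Z^k$ from Remarks \ref{R:sharp} ii). Append to each an independent $\pm1$-valued coordinate, biased upwards for some of the laws and downwards for the others. One rule makes the first $k$ coordinates recurrent. Another rule makes the last coordinate positive recurrent. By Corollary \ref{C:walk}, the whole walk is transient under every rule. Its transience therefore cannot be seen by projecting onto the drift direction or along it.

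\appendix

\section{Proofs of results in Section \ref{S:first}}

\subsection{Proof of Lemma \ref{L:proj}}
The map $(\mu,M)\mapsto\mu$ sends $\mathcal S$ onto $D$. Hence $\mathcal S_0:=\{M:(0,M)\in\mathcal S\}$ satisfies
\begin{equation}\label{eq:count}
\dim\mathcal S_0=k-\dim D<n-\dim D=m .
\end{equation}
Fewer than $m$ homogeneous polynomials of positive degree on $\C^m$ have a common zero other than the origin \cite[Theorem I.7.2]{Har}. Apply this on the complexification of $D^\perp$ to the quadratic forms given by a basis of $\mathcal S_0$. We obtain $\zeta=\theta_1+\ii\theta_2\ne0$, with $\theta_1,\theta_2\in D^\perp$, such that
\[
0=\zeta^TM\zeta=\theta_1^TM\theta_1-\theta_2^TM\theta_2+2\ii\,\theta_1^TM\theta_2,\qquad M\in\mathcal S_0 .
\]
So $\widetilde M:=(\theta_i^TM\theta_j)_{i,j\le2}$ is a multiple of $I$ for every $M\in\mathcal S_0$. The linear map sending $(\mu,M)\in\mathcal S$ to the traceless part of $\widetilde M$ therefore vanishes when $\mu=0$. It is thus of the form $-Q(\mu)$, which is \eqref{eq:proj}.

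The closed convex hull of the pairs $(\mu_a,M_a)$ is compact and projects onto $K$. Since $0\in K$, it contains a pair $(0,M_0)$. Then $M_0\in\mathcal S_0$, and $M_0$ is positive definite on $D^\perp$ by \textbf{(A2)}. The Gram matrix $\widetilde M_0$ is therefore a positive multiple of $I$, so $\theta_1$ and $\theta_2$ are linearly independent. \qed

\subsection{Proof of Proposition \ref{P:sub}}
Let $\varepsilon\in(0,1)$ be small. The constants $c,C$ in this proof do not depend on $\varepsilon$. By homogeneity, all inequalities need only be checked on $\{\rho=1\}$.

\smallskip
\emph{Step 1: a Gaussian average of the logarithm.} For a positive definite $2\times2$ matrix $\Sigma$, let $p_\Sigma$ be the centred Gaussian density with covariance $\Sigma$, and set
\[
G(w,\Sigma):=\int_{\R^2}p_\Sigma(w-y)\log|y|\dd y .
\]
This function is smooth and $\Delta_wG=2\pi p_\Sigma(w)$. By the heat equation, its derivative in $\Sigma$ in the direction of a symmetric matrix $B$ is $\frac12\Tr(B\He_wG)$.

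For $\tau>|Q(z)|$, put
\[
\Sigma:=Q(z)+\tau I,\qquad \Gamma(v,z,\tau):=G(w,\Sigma),\qquad p:=p_\Sigma(w).
\]
Then
\begin{equation}\label{eq:der}
\Gamma_\tau=\pi p,\qquad \nabla_w\Gamma_\tau=-\pi p\,\Sigma^{-1}w,\qquad \Gamma_{\tau\tau}=\tfrac12\pi p\big(|\Sigma^{-1}w|^2-\Tr\Sigma^{-1}\big).
\end{equation}
With $\tau$ held fixed, \eqref{eq:proj} gives the key cancellation
\begin{equation}\label{eq:cancel}
\LL^a\Gamma=\tfrac12\Tr\big(Q(\mu_a)\He_wG\big)+\tfrac12\Tr\big((\gamma_aI-Q(\mu_a))\He_wG\big)=\gamma_a\pi p .
\end{equation}

Now let
\[
\tau(v,z):=\big(|Q(z)|^2+\varepsilon^2\rho^4\big)^{1/2},\qquad u(v,z):=\Gamma(v,z,\tau(v,z)).
\]
The function $u$ is smooth off the origin and $u(\lambda v,\lambda^2z)=u(v,z)+\log\lambda$. By \eqref{eq:cancel} and the chain rule,
\begin{equation}\label{eq:chain}
\LL^au=\pi p\,(\gamma_a+\LL^a\tau)+(\nabla_v\Gamma_\tau)^TC_a\nabla_v\tau+\tfrac12\Gamma_{\tau\tau}\,(\nabla_v\tau)^TC_a\nabla_v\tau .
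\end{equation}

On $\{\rho=1\}$ we have
\[
\varepsilon\le\tau\le C,\qquad \det\Sigma=\varepsilon^2,\qquad \Tr\Sigma^{-1}=2\tau/\varepsilon^2,\qquad \nabla_v\tau=2\varepsilon^2|v|^2v/\tau .
\]
It follows that $\He_v\tau=O(\varepsilon^2/\tau+\varepsilon^4/\tau^3)=O(\varepsilon)$. Also
\[
\mu_a^T\nabla_z\tau=\frac{\langle Q(z),Q(\mu_a)\rangle+\varepsilon^2z^T\mu_a}{\tau}\ge-|Q(\mu_a)|-C\varepsilon .
\]
So $\gamma_a+\LL^a\tau\ge c_0-C\varepsilon$ by \eqref{eq:ell}. Put $R:=(w^T\Sigma^{-1}w)^{1/2}$. Then
\[
|\nabla_v\tau|^2\Tr\Sigma^{-1}\le8\varepsilon,\qquad |\Sigma^{-1}w|^2\le R^2\Tr\Sigma^{-1},\qquad \pi p=\frac{e^{-R^2/2}}{2\varepsilon}.
\]
Inserting these relations and \eqref{eq:der} into \eqref{eq:chain} yields
\[
\LL^au\ge\frac{e^{-R^2/2}}{2\varepsilon}\big(c_0-C\varepsilon-C\sqrt\varepsilon\,R\big).
\]
If $|w|\le2\varepsilon$, then $R^2\le|w|^2\Tr\Sigma^{-1}\le C$. In general, the bracket can be negative only if $R\ge c/\sqrt\varepsilon$. Hence, for all small $\varepsilon$ and all $a$, on $\{\rho=1\}$,
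\begin{equation}\label{eq:u}
\LL^au\ge1\quad\text{if }|w|\le2\varepsilon,\qquad\qquad \LL^au\ge-e^{-c/\varepsilon}\quad\text{everywhere}.
\end{equation}

\smallskip
\emph{Step 2: a barrier that uses the third direction.} For $w\ne0$ let $s:=\log(\rho/|w|)\ge0$. On $\{\rho=1\}$,
\[
\nabla_vs=|v|^2v-\frac{(w,0)}{|w|^2},\qquad |\nabla_vs|\ge\frac{1-|w|}{|w|},\qquad |\LL^as|\le\frac C{|w|^2}.
\]
If $\rho=|w|=1$, then $w'=0$, $z=0$ and $\nabla_zs=0$. On $\{z=0\}$ we have $s=\frac12\log(1+|w'|^2/|w|^2)$. So at such a point $\He_vs$ is the projection onto the $w'$-coordinates. Since $m\ge3$, this gives $\LL^as\ge c_0/2$ there. By continuity there is $\eta>0$, independent of $a$, such that $\LL^as\ge c_0/4$ when $\rho=1$ and $|w|\ge1-\eta$. On the rest of $\{\rho=1,\ w\ne0\}$ we have $|\nabla_vs|\ge\eta/|w|$.

As in Hopf's barrier construction, we can therefore fix $N$, independent of $\varepsilon$ and $a$, so large that
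\[
\LL^ae^{Ns}=Ne^{Ns}\Big(\LL^as+\frac N2(\nabla_vs)^TC_a\nabla_vs\Big)\ge1\qquad\text{on }\{\rho=1,\ w\ne0\}.
\]
Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The function $h:=\chi\big(|w|/(\varepsilon\rho)\big)e^{Ns}$, extended by $0$ to $\{w=0\}$, is smooth off the origin and invariant under the dilations. On $\{\rho=1\}$,
\begin{equation}\label{eq:h}
\LL^ah\ge1\quad\text{if }|w|>2\varepsilon,\qquad\qquad |\LL^ah|\le C\varepsilon^{-N-2}\quad\text{everywhere}.
\end{equation}

\smallskip
\emph{Step 3: conclusion.} Put $U:=u+\varepsilon^{N+3}h$. By \eqref{eq:u} and \eqref{eq:h}, on $\{\rho=1\}$,
\[
\LL^aU\ge\min\big\{1-C\varepsilon,\ \varepsilon^{N+3}-e^{-c/\varepsilon}\big\}.
\]
This is positive for small $\varepsilon$. \qed

\subsection{Proof of Lemma \ref{L:lyap}}
The martingale property of \eqref{eq:mp} gives $c\,\E\int_0^\infty1_B(X_t)\dd t\le2\|\phi\|_\infty$. Each $L^a$ commutes with translations, so the same bound holds for every translate of $B$. Any ball is covered by finitely many of these translates.

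Let $B_1$ be an open ball. Choose $g\in C_c^2$ with $1_{B_1}\le g\le1_{B_2}$ for a larger ball $B_2$, and choose $C$ with $|L^ag|\le C$ for all $a$. Put $S:=\inf\{t\ge T:X_t\in B_1\}$. Optional stopping gives
\[
\E\big[g(X_{S+r});\,S<\infty\big]\ge(1-Cr)\,\PP(S<\infty).
\]
Integrating over $0\le r\le1/C$, we find
\[
\PP(S<\infty)\le2C\,\E\int_T^\infty1_{B_2}(X_t)\dd t ,
\]
which tends to $0$ as $T\to\infty$. Hence $|X_t|\to\infty$ a.s. \qed

\section{Proofs of results in Section \ref{S:main}}

\subsection{Proof of Theorem \ref{T:trans}}

\emph{Case i).} Choose $\theta$ with $\theta^T\mu_a\ge1$ for all $a$. The function $F:=-\arctan$ satisfies
\[
|F''(s)|\le\frac C{1+s^2},\qquad |F(s+r)-F(s)-rF'(s)|\le\frac{Cr^2}{1+s^2}.
\]
The second bound follows from Taylor's formula if $|r|\le\frac12\sqrt{1+s^2}$, and from the boundedness of $F$ otherwise. For $\phi(x):=F(\varepsilon\theta^Tx)$ we obtain
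\[
L^a\phi(x)\le\frac{-\varepsilon+C\varepsilon^2}{1+(\varepsilon\theta^Tx)^2}.
\]
Lemma \ref{L:lyap} applies when $\varepsilon$ is small.

\smallskip
\emph{Case ii).} By case i) we may assume that $0\in K$. We use the coordinates of Section \ref{S:first} and the function $U$ of Proposition \ref{P:sub}. By homogeneity, $U=\log\rho+O(1)$. Moreover, a derivative of $U$ of order $i$ in $v$ and $j$ in $z$, with $i+j\ge1$, is $O(\rho^{-i-2j})$.

We compose $U$ with a profile that decays slowly enough to absorb the large jumps. By \textbf{(A1)}, $\sum_{l\ge0}e^{2l}\bar\nu(e^l)<\infty$ and
\begin{equation}\label{eq:ui}
\sup_a\int_{|y|>r}|y|^2\nu_a(\mathrm dy)\le r^2\bar\nu(r)+2\int_r^\infty s\bar\nu(s)\dd s\longrightarrow0\qquad(r\to\infty).
\end{equation}
Choose a positive summable sequence $(\omega_l)$ with $e^{2l}\bar\nu(e^l)=o(\omega_l)$. For $\delta\in(0,1)$, set
\[
g(t):=\sum_{l\ge0}\omega_le^{-\delta\sqrt{1+(t-l)^2}},\qquad \phi_0(x):=\int_{U(x)}^\infty g(t)\dd t,
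\]
where $U(0):=-\infty$. The function $g$ is smooth, positive and integrable on $\R$, with $|g'|\le\delta g$ and $|g''|\le2g$. So $\phi_0$ is positive, belongs to $C_0$, and is smooth off the origin.

Write $\kappa:=g(U)\rho^{-2}$. Fix $\delta$ so small that
\begin{equation}\label{eq:lead}
\LL^a\phi_0=-g(U)\LL^aU-\tfrac12g'(U)(\nabla_vU)^TC_a\nabla_vU\le-\tfrac12c_1\kappa .
\end{equation}
For each fixed $\eta>0$, the integer $l:=\lfloor\log(\eta\rho)\rfloor$ stays within a bounded distance of $U$. Hence $g(U)\ge c_\eta\omega_l$ for large $\rho$, and
\begin{equation}\label{eq:tail}
\bar\nu(\eta\rho)=o(\kappa)\qquad(\rho\to\infty).
\end{equation}

Let $\mathcal R(x,y):=\phi_0(x+y)-\phi_0(x)-y^T\nabla\phi_0(x)-\frac12y^T\He\phi_0(x)y$. For $\rho\ge1$, every second derivative of $\phi_0$ that involves $z$ is $O(\kappa/\rho)$. Therefore
\[
L^a\phi_0=\LL^a\phi_0+O(\kappa/\rho)+\int\mathcal R(\cdot,y)\,\nu_a(\mathrm dy).
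\]
Let $\eta$ be small, and write $\rho=\rho(x)\ge1$ and $\kappa=\kappa(x)$. If $|y|\le\eta\rho$, then the gauge and $g(U)$ change by at most a constant factor along the segment from $x$ to $x+y$. The third derivatives of $\phi_0$ there are $O(\kappa/\rho)$, so
\[
|\mathcal R(x,y)|\le C\eta\kappa|y|^2,
\]
with $C$ independent of $\eta$. If $|y|>\eta\rho$, then
\[
\mathcal R(x,y)\le\|\phi_0\|_\infty+C\kappa\rho|y|+C\kappa|y|^2\le\|\phi_0\|_\infty+C\eta^{-1}\kappa|y|^2 .
\]
By \eqref{eq:ui}--\eqref{eq:tail}, uniformly in $a$,
\[
L^a\phi_0\le\big(-\tfrac12c_1+C\eta+o(1)\big)\kappa\qquad(\rho\to\infty).
\]
Fixing $\eta$ small, we find $s_0>0$ such that $L^a\phi_0\le-\frac14c_1\kappa$ on $\{\phi_0\le s_0\}$ for all $a$, and $s_0<\phi_0(0)$.

Let $\chi$ be a smooth, concave, nondecreasing function on $[0,\infty)$ that is the identity near $0$ and constant on $[s_0,\infty)$. Then $\phi:=\chi\circ\phi_0\in C_b^2$. Off the origin, concavity gives $L^a\phi\le\chi'(\phi_0)L^a\phi_0\le0$. At the origin $\phi$ attains its maximum, so $L^a\phi\le0$ there too. On a sufficiently distant ball, $L^a\phi\le-\frac14c_1\kappa\le-c$. Lemma \ref{L:lyap} applies.

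\smallskip
\emph{Case iii).} Again we may assume that $0\in K$. The proof of Lemma \ref{L:proj} gives a nonzero matrix $M_0\in\mathcal S_0$. By \eqref{eq:count}, $\dim D\le k-1$. Thus $m\ge n-k+1\ge3$, and case ii) applies. \qed

\subsection{Proof of Theorem \ref{T:rec}}
We use two published results.
\begin{itemize}
\item[(a)] The partial sums of a stationary ergodic sequence of square-integrable martingale differences, divided by the square root of the number of terms, converge in law to a centred Gaussian with the covariance of one term \cite{Bil}. The vector case follows by the Cram\'er--Wold device.
\item[(b)] Let $W_l$ be the partial sums of a stationary ergodic sequence in $\R^2$. If $W_l/\sqrt l$ converges in law to a nondegenerate centred Gaussian, then $\liminf_l|W_l|=0$ a.s.\ \cite{Con,Sch}.
\end{itemize}

Since $0$ is in the relative interior of $K$, there are actions $a_1,\dots,a_N$ with $\min_iz^T\mu_{a_i}\le-c|z|$ for all $z\in D$. Let $\pi_i(z)$ be the probabilities proportional to $\exp(-z^T\mu_{a_i})$. They are continuous in $z$, and $\sum_i\pi_i(z)z^T\mu_{a_i}\le\log N-c|z|$.

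Define a process $V+Z$, with $V\in D^\perp$ and $Z\in D$, as follows. At each integer time $j$, draw an action with probabilities $\pi_i(Z_j)$ and use it for one unit of time. Then $(Z_j)$ is a Feller chain and
\[
\E\big[|Z_{j+1}|^2-|Z_j|^2\,\big|\,Z_j\big]\le C-2c|Z_j| .
\]
From a fixed starting point, the Ces\`aro averages of its laws are therefore tight. So the chain has an invariant probability law, and hence an ergodic one. Start $Z$ from this law and put $V_0=0$. The pairs $(Z_{j+1},V_{j+1}-V_j)$ form a Markov chain whose transitions depend only on the first component. This chain is therefore stationary and ergodic as well.

Choose a ball $B_0\subset D$ of positive invariant measure and condition on $Z_0\in B_0$. Let $0=T_0<T_1<\cdots$ be the integer times at which $Z\in B_0$. By Kac's formula, $\E T_1<\infty$. The process $V$ is a martingale, because every drift lies in $D$. Thus the increments $V_{T_{l+1}}-V_{T_l}$ are stationary ergodic martingale differences with second moment at most $C\,\E T_1$. Their covariance is nondegenerate on $D^\perp$ by \textbf{(A2)}. If $m<2$, append $2-m$ independent sequences of fair signs. By (a) and (b), $\liminf_l|V_{T_l}|=0$ a.s.

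Put $X_t:=x+V_t+Z_t-Z_0$. By translation invariance, $X$ and the policy above form an admissible pair started at $x$. The process $X$ lies in a fixed ball at infinitely many integer times. After each such time, it stays in a larger fixed ball for a unit of time with conditional probability bounded below. The conditional Borel--Cantelli lemma shows that the pair is recurrent.

If $m=0$, then $V\equiv0$, and the law of $Z_j$ is bounded by a constant multiple of the invariant law. Increments over times at most one are bounded in $L^2$. So the laws of $X_t$ are tight. \qed

\section{Proofs of results in Sections \ref{S:ext} and \ref{S:app}}

\subsection{Proof of Theorem \ref{T:null}}
Number the actions $1,\dots,k$ and define $\psi_j$ by $L^je^{\ii\xi^Tx}=-\psi_j(\xi)e^{\ii\xi^Tx}$. Then $\psi_j$ is continuous, $\operatorname{Re}\psi_j\ge0$, and $\operatorname{Im}\psi_j$ is odd.

Suppose that some pair is not null. Along a sequence $T\to\infty$, the subprobability measures
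\[
\frac1T\,\E\int_0^T1_{\{\alpha_t=j\}}1_{\{X_t\in\,\cdot\,\}}\dd t,\qquad j=1,\dots,k,
\]
converge vaguely to finite measures $\pi_j$ that are not all zero. Say $\pi_k\ne0$. For $g\in C_c^2$ we have $L^jg\in C_0$, so the martingale property gives $\sum_j\int L^jg\dd\pi_j=0$. By a cut-off and dominated convergence, this extends to $g\in C_b^2$. With $\hat\pi_j(\xi):=\int e^{\ii\xi^Tx}\pi_j(\mathrm dx)$, we obtain
\begin{equation}\label{eq:four}
\psi_k(\xi)+\sum_{j<k}\psi_j(\xi)\frac{\hat\pi_j(\xi)}{\hat\pi_k(\xi)}=0\qquad\text{for all small }\xi .
\end{equation}
For small $\xi$, each ratio with $\pi_j\ne0$ has positive real part.

The Borsuk--Ulam theorem \cite{Mat} states that a continuous odd map from $S^{n-1}$ to $\R^{n-1}$ has a zero. Since $k-1\le n-1$, every sphere centred at $0$ contains a point $\xi$ at which $\psi_1,\dots,\psi_{k-1}$ are real, and hence nonnegative. If the sphere is small, the real part of \eqref{eq:four} shows that $\psi_j(\xi)=0$ for each $j<k$ with $\pi_j\ne0$. Then \eqref{eq:four} gives $\psi_k(\xi)=0$.

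So the zeros of $\psi_k$ accumulate at the origin. They form a closed subgroup of $\R^n$, which must therefore contain a line $\R\theta$. The $k$th L\'evy process then stays in $\theta^\perp$, a contradiction. \qed

\subsection{Proof of Theorem \ref{T:stable}}
The generators have the form
\[
L^jg(x)=\int_{S^{n-1}}\int_0^\infty\big(g(x+t\theta)+g(x-t\theta)-2g(x)\big)\frac{\mathrm dt}{t^{1+\beta_j}}\,\lambda_j(\mathrm d\theta),
\]
where $\beta_j\in(0,2)$ and the finite measure $\lambda_j$ is not carried by a hyperplane through $0$. For unit vectors $\zeta\in\C^n$, define the continuous functions
\[
F_j(\zeta):=\int(\zeta^T\theta)^2|\zeta^T\theta|^{\beta_j-2}\lambda_j(\mathrm d\theta),
\]
with the integrand equal to $0$ where $\zeta^T\theta=0$. They satisfy $F_j(e^{\ii s}\zeta)=e^{2\ii s}F_j(\zeta)$. Thus $(F_1,\dots,F_k)$ is a continuous section of the bundle $\mathcal O(2)^{\oplus k}$ over $\C\mathrm P^{n-1}$. The Euler class of this bundle is $2^k$ times a generator of $H^{2k}(\C\mathrm P^{n-1};\mathbb Z)$, which is nonzero because $k\le n-1$. A bundle with a nowhere vanishing section has zero Euler class \cite[\S\S9 and 14]{MS}. Hence the $F_j$ have a common zero $\zeta$.

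Put $w:=\zeta^Tx$, fix $j$, and write $\beta=\beta_j$. For $w\ne0$ and $\zeta^T\theta\ne0$, let $\omega(\theta)\in[-\pi,\pi]$ be the argument of $-(\zeta^T\theta/w)^2$. The standard Mellin integral
\[
\int_0^\infty\log|1+t^2e^{\ii\omega}|\frac{\mathrm dt}{t^{1+\beta}}=\frac{\pi\cos(\beta\omega/2)}{\beta\sin(\pi\beta/2)},\qquad|\omega|\le\pi,
\]
gives
\[
L^j\log|w|=\frac{\pi|w|^{-\beta}}{\beta\sin(\pi\beta/2)}\int|\zeta^T\theta|^\beta\cos\big(\beta\omega(\theta)/2\big)\lambda_j(\mathrm d\theta).
\]
Since $\beta<2$, there is $c\in(0,1)$ with $\cos(\beta\omega/2)\ge c+(1-c)\cos\omega$ on $[-\pi,\pi]$. The identity $F_j(\zeta)=0$ gives $\int|\zeta^T\theta|^\beta\cos\omega(\theta)\,\lambda_j(\mathrm d\theta)=0$. Also $\int|\zeta^T\theta|^\beta\lambda_j(\mathrm d\theta)>0$. Therefore $L^j\log|w|\ge c|w|^{-\beta}$.

Next apply $e^{-\varepsilon r}-1\le-\varepsilon r+\varepsilon^2r^2e^{\varepsilon|r|}$ with $r=\log|1+te^{\ii\varphi}|$. For $\varepsilon\le\min\{\beta,1\}/2$, the integral $\int_0^\infty r^2e^{\varepsilon|r|}t^{-1-\beta}\dd t$ is bounded uniformly in $\varphi$ and $\varepsilon$. Hence
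\[
L^j|w|^{-\varepsilon}\le(-c\varepsilon+C\varepsilon^2)|w|^{-\varepsilon-\beta_j},\qquad w\ne0 .
\]
Fix $\varepsilon$ so small that this is negative for every $j$. Compose $|w|^{-\varepsilon}$ with a concave cut-off $\chi$, as in case ii) of the proof of Theorem \ref{T:trans}. The resulting function lies in $C_b^2$, is maximal on $\{w=0\}$, and satisfies the hypothesis of Lemma \ref{L:lyap}. \qed

\subsection{Proof of Corollary \ref{C:control}}
If $n\ge k$, Theorem \ref{T:null} gives $T^{-1}\int_0^T\E\phi(X_t)\dd t\to0$, which implies \eqref{eq:TC}. Statement ii) follows from Theorem \ref{T:trans} iii).

If $n\le k-1$, apply Theorem \ref{T:rec} to the set $A_n$ of Remarks \ref{R:sharp}. The resulting laws are tight, so \eqref{eq:TC} fails for $q\equiv0$ and every strictly positive $\phi\in C_0$. If $n\le k+1$, the set $A_{\max\{n-2,0\}}$ has a recurrent pair. Its cost is infinite for $q\equiv0$ and $f=1_B$ with a suitable ball $B$. \qed

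\subsection{Proof of Corollary \ref{C:walk}}
Let $(N_t)$ be an independent Poisson process of rate one, and put $X_t:=S_{N_t}$ and $\alpha_t:=I_{N_t}$. This is an admissible pair for the $k$ compound Poisson actions
\[
L^ig(x)=\int\big(g(x+y)-g(x)\big)\lambda_i(\mathrm dy).
\]
These satisfy \textbf{(A1)}--\textbf{(A2)}, have rank at most $k$, and their drifts are the means of the $\lambda_i$. If $n\ge k+2$, apply Theorem \ref{T:trans} iii). If $n=k+1$ and $\dim D\le k-2$, then $m\ge3$ and case ii) applies. If $\dim D=k$, the means are linearly independent, so $0\notin K$ and case i) applies. \qed

\begin{thebibliography}{99}

\bibitem{BKS} I. Benjamini, G. Kozma and B. Schapira. A balanced excited random walk. \emph{C. R. Math. Acad. Sci. Paris}, 349:459--462, 2011.

\bibitem{Bil} P. Billingsley. The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.}, 12:788--792, 1961.

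\bibitem{CF} K. L. Chung and W. H. J. Fuchs. On the distribution of values of sums of random variables. \emph{Mem. Amer. Math. Soc.}, 6, 1951.

\bibitem{Con} J.-P. Conze. Sur un crit\`ere de r\'ecurrence en dimension 2 pour les marches stationnaires, applications. \emph{Ergodic Theory Dynam. Systems}, 19:1233--1245, 1999.

\bibitem{ENP} R. Eldan, F. Nazarov and Y. Peres. How many matrices can be spectrally balanced simultaneously? \emph{Israel J. Math.}, 224:385--406, 2018. Numbering as in arXiv:1606.01680.

\bibitem{GMMW} N. Georgiou, M. V. Menshikov, A. Mijatovi\'c and A. R. Wade. Anomalous recurrence properties of many-dimensional zero-drift random walks. \emph{Adv. in Appl. Probab.}, 48(A):99--118, 2016.

\bibitem{GS} R. K. Getoor and M. J. Sharpe. Conformal martingales. \emph{Invent. Math.}, 16:271--308, 1972.

\bibitem{Har} R. Hartshorne. \emph{Algebraic Geometry}. Springer, 1977.

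\bibitem{HJM} M. E. Hern\'andez-Hern\'andez, S. D. Jacka and A. Mijatovi\'c. Martingale approach to control for general jump processes. arXiv:1912.13205, 2019.

\bibitem{Mat} J. Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.

\bibitem{MPW} M. Menshikov, S. Popov and A. Wade. \emph{Non-homogeneous Random Walks}. Cambridge University Press, 2017.

\bibitem{MS} J. W. Milnor and J. D. Stasheff. \emph{Characteristic Classes}. Princeton University Press, 1974.

\bibitem{PPS} Y. Peres, S. Popov and P. Sousi. On recurrence and transience of self-interacting random walks. \emph{Bull. Braz. Math. Soc.}, 44:841--867, 2013. Numbering as in the preprint \emph{Self-interacting random walks}, arXiv:1203.3459.

\bibitem{Sch} K. Schmidt. On joint recurrence. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 327:837--842, 1998.

\end{thebibliography}

\end{document}
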